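# Conditional Interdiction Cuts and Their Limits, with Application to Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interdiction cuts replace the follower of a monotone interdiction game by linear bounds in the leader's variables. We ask how few bounds can describe the value of a binary knapsack follower at every interdiction vector, when each bound may be restricted to a region. For $n$ items, positive integer weights, and a fixed capacity $q_0$, the worst case is $\Theta(n^{\lfloor\log_2(q_0+1)\rfloor})$, against $\Theta(n^{q_0})$ for globally valid linear cuts. The lower bound allows arbitrary regions and coefficients. The upper bound uses only *conditional interdiction cuts*, which generalize both the basic cuts and the heuristic model of Fischetti, Ljubić, Monaci, and Sinnl (2019). For polynomially bounded capacities, quasi-polynomially many conditional cuts are necessary and sufficient, although our two exponents differ by a logarithmic factor. For arbitrary data and a fixed relative error $\varepsilon\le1/2$, the worst-case number of conditional cuts is $n^{\log_2(1/\varepsilon)\pm O(1)}$. A second follower constraint makes the exponent grow linearly in $1/\varepsilon$.

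**Keywords:** interdiction games • knapsack interdiction • value function • lower bounds • distinct subset sums

## 1. Introduction and Problem Definition

In an interdiction game, a leader removes some items, and a follower then makes the most profitable use of those that are left. A common way to solve the game is to eliminate the follower and describe its optimal value by cuts. This paper studies how short such a description can be.

Let $N=\{1,\dots,n\}$ be the item set and $X\subseteq\{0,1\}^n$ the nonempty set of feasible interdiction policies. We consider the problem

$$z^*=\min_{x\in X}\Phi(x),\qquad \Phi(x)=\max\{d^Ty:\ Qy\le Q_0,\ y\le \mathbf 1-x,\ y\in\{0,1\}^n\}. \tag{1}$$

The matrix $Q$ has $m$ rows. For $m=1$, we write $q_j$ for the weights and $q_0$ for the capacity. If $X$ is also given by one budget constraint, (1) is the *knapsack interdiction problem* (KIP) of DeNegre (2011).

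**Assumption 1.** *All data are integer, and every item $j$ has $d_j>0$, $Q_j\ne0$, and $0\le Q_j\le Q_0$.*

We identify $x$ with its set of *survivors* $S=\{j:x_j=0\}$, and we write $\Phi(S)$ for $\Phi(x)$. Sums over an item set $Y$ are denoted by $d(Y)$, $Q(Y)$, and so on. The set $Y$ is *feasible* if $Q(Y)\le Q_0$. Logarithms are to base 2.

The KIP is $\Sigma_2^p$-hard (Caprara et al. 2014). Exact algorithms include those of Caprara et al. (2016), Fischetti et al. (2019), Della Croce and Scatamacchia (2020), and Weninger and Fukasawa (2025). Chen et al. (2022) give an approximation scheme.

Our starting point is the method of Fischetti et al. (2019). It minimizes a variable $w$ subject to the *interdiction cuts*

$$w\ge\sum_{j\in Y}d_j(1-x_j)\qquad\text{for all feasible }Y\subseteq N, \tag{2}$$

supported by modified cuts, lifted cuts, and dominance inequalities. Section 4.4 of that paper adds a heuristic based on another observation: on the region where all survivors fit, $\Phi$ is linear. Restricting a bound to a region thus permits a formula that is not valid globally. We determine how much this freedom can save.

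### 1.1. Our Contribution

We introduce *conditional interdiction cuts*. Such a cut is generated by any item set, feasible or not, and applies whenever the surviving part of that set fits. Table 1 gives the worst-case number of cuts needed to describe $\Phi$ on all of $\{0,1\}^n$, either exactly or with a fixed relative error $\varepsilon<1/4$.

**Table 1.** Worst-Case Number of Cuts

| Follower | Error | Linear cuts | Conditional cuts |
|---|---|---|---|
| $m=1$, fixed $q_0$ | $0$ | $\Theta(n^{q_0})$ | $\Theta(n^{\lfloor\log(q_0+1)\rfloor})$ |
| $m=1$, $q_0\le n^a$, fixed $a\ge1$ | $0$ | $2^{\Theta(n)}$ | $n^{\Omega(\log n)}$ to $n^{O(\log^2n)}$ |
| $m=1$, any data | $\varepsilon$ | $2^{\Theta(n)}$ | $n^{\log(1/\varepsilon)\pm O(1)}$ |
| Fixed $m\ge2$, any data | $\varepsilon$ | $2^{\Theta(n)}$ | $n^{\Theta(1/\varepsilon)}$ |

The column on linear cuts is elementary, and our results are in the last column. Their lower bounds hold in stronger forms.

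- The bounds for error zero count the affine pieces of $\Phi$. No lifting procedure or choice of regions can improve them.
- The bounds for error $\varepsilon$ hold even if we only want to bound the optimal value of one instance with a cardinality budget. They also allow the modified cuts, lifted cuts, and dominance inequalities of Fischetti et al. (2019).

We know of no earlier study of these counts, so we compare with what known structure implies. For a continuous knapsack follower, duality gives $n+1$ pieces (see Weninger 2026). For a binary follower, a feasible set has at most $\sqrt{2q_0}$ distinct weights, and choosing a profit threshold for each gives the exponent $\sqrt{2q_0}$. For weights at most $W$, the proximity theorem of Jin (2023) similarly gives an exponent $\tilde O(\sqrt W)$. For fixed $q_0$ or $W$, we reduce these exponents to logarithms, which is best possible.

Several related ideas deserve credit. Lozano and Smith (2017) use binary variables to switch off the bound of a blocked follower solution. Fixing a solution in advance and skipping its absent elements is the principle of a priori optimization (Bertsimas et al. 1990). Online knapsack with advice (Böckenhauer et al. 2014) also counts packing rules, but those rules may react to earlier items. Finally, dynamic programming gives a formulation with $O(nq_0)$ auxiliary continuous variables (cf. Brotcorne et al. 2013). Our lower bounds do not apply to such formulations. They measure the cost of eliminating the auxiliary variables.

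### 1.2. Outline

Section 2 defines conditional cuts and compares them with linear ones. Section 3 proves the lower bounds. Sections 4 and 5 construct exact and approximate families of cuts, and Section 6 concludes.

## 2. Conditional Interdiction Cuts

### 2.1. Single-Level Reformulation

Suppose that the follower writes down a *shortlist* $T\subseteq N$ in advance and tries to pack all of its survivors. This gives the conditional interdiction cut

$$\sum_{j\in T}Q_j(1-x_j)\le Q_0\quad\Longrightarrow\quad w\ge\sum_{j\in T}d_j(1-x_j). \tag{3}$$

If $T$ is feasible, the condition always holds and we recover (2). If $T=N$, the condition and the bound are the added constraint and the objective of the heuristic of Fischetti et al. (2019).

**Definition 1.** A family $\mathcal T$ of shortlists is *$\varepsilon$-accurate* if, for every $S\subseteq N$, there is a $T\in\mathcal T$ such that $T\cap S$ is feasible and $d(T\cap S)\ge(1-\varepsilon)\Phi(S)$. It is *exact* if this holds with $\varepsilon=0$.

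**Theorem 1.** *If $\mathcal T$ is $\varepsilon$-accurate, then the minimum of $w$ subject to $x\in X$ and (3) for all $T\in\mathcal T$ lies in $[(1-\varepsilon)z^*,z^*]$.*

**Proof.** When the condition in (3) holds, $T\cap S$ is available to the follower. Hence $w=\Phi(x)$ satisfies every cut. By Definition 1, the cuts force $w\ge(1-\varepsilon)\Phi(x)$ at every $x$. □

These cuts fit into a mixed integer linear program. For $m=1$ and $w\ge0$, cut (3) is expressed by a binary variable $s_T$ and the inequalities

$$\sum_{j\in T}q_j(1-x_j)\ge(q_0+1)s_T,\qquad w\ge\sum_{j\in T}d_j(1-x_j)-d(T)s_T .$$

For general $m$, one binary variable per row suffices.

### 2.2. Comparison with Linear Cuts

A *linear cut* is any inequality $w\ge\ell(x)$, where $\ell$ is affine and $\ell\le\Phi$ on $\{0,1\}^n$. Family (2) describes $\Phi$ with at most $2^n$ linear cuts, and with $O(n^{q_0})$ if $m=1$ and $q_0$ is fixed. Other coefficients cannot do essentially better.

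**Theorem 2.** *Let $m=1$, $q_0\le n$, and $d_j=q_j=1$ for all $j$. Describing $\Phi$ exactly requires $\binom n{q_0}$ linear cuts. If $q_0=\lfloor n/2\rfloor$, any fixed relative error $\varepsilon<1/4$ requires $2^{\Omega(n)}$ linear cuts.*

**Proof.** Here $\Phi(S)=\min\{|S|,q_0\}$. Suppose that $\ell\ge(1-\varepsilon)q_0$ at two sets $S,S'$ of size $q_0$. Then

$$2(1-\varepsilon)q_0\le\ell(S)+\ell(S')=\ell(S\cup S')+\ell(S\cap S')\le q_0+|S\cap S'|.$$

For $\varepsilon=0$, this forces $S=S'$. In the second case, it gives $|S\cap S'|\ge(1-2\varepsilon)q_0$. By Hoeffding's inequality for sampling without replacement, at most a fraction $\exp(-2(1/2-2\varepsilon)^2q_0)$ of the sets $S'$ meet a given $S$ in that many items. □

## 3. Lower Bounds

The constructions in this section divide the items into $r$ ordered classes and force the follower to take the first survivor of each class. For one constraint we use powers of two, as is standard in lower bounds on the support of integer solutions (cf. Eisenbrand and Shmonin 2006).

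Let $\nu(u)$ be the number of ones in the binary expansion of $u$. Writing $u$ as a sum of powers of two takes at least $\nu(u)$ terms, with equality only if no power is repeated.

### 3.1. Arbitrary Affine Pieces

The *number of pieces* of $\Phi$ is the least number of affine functions such that, at each $x\in\{0,1\}^n$, one of them equals $\Phi(x)$. Any exact description of $\Phi$ by statements "$x\in R\Rightarrow w\ge\ell(x)$," with arbitrary regions $R$ and affine functions $\ell$, needs at least this many statements. In particular, so does an exact family of shortlists.

**Theorem 3.** *Let $r\ge1$ be an integer with $2^r-1\le q_0$, and let $k=\lfloor(n-1)/r\rfloor\ge1$. There is a knapsack follower with $n$ items, capacity $q_0$, and profits of polynomial encoding length whose value function has at least*

$$\frac12\Big(\frac{k}{4r^2}\Big)^r$$

*pieces.*

**Proof.** Put $M=(n+2)!+1$ and $L=M^{rk}$. For $c=1,\dots,r$ and $i=1,\dots,k$, item $(c,i)$ has weight $2^{c-1}$ and profit

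$$L(2^c-1)+f_{c,i},\qquad f_{c,i}=M^{ck-i}.$$

The numbers $f_{c,i}$ are distinct powers of $M$. They decrease within each class, and their sum is less than $L$.

If $q_0>2^r-1$, add an item of weight $q_0-2^r+1$ that is more profitable than all these items together, and never interdict it. Pad to $n$ items with items that are always interdicted. Fixing variables cannot increase the number of pieces. We may therefore work with the $rk$ class items and capacity $2^r-1$.

*The follower's response.* A set of $\kappa$ items with total weight $u$ has profit $L(2u-\kappa)$ plus a nonnegative term smaller than $L$. We have $\kappa\ge\nu(u)$, and $2u-\nu(u)$ is strictly increasing because $\nu(u+1)\le\nu(u)+1$. Thus $2u-\kappa$ is maximized exactly by the sets with one item from each class.

For $I=(i_1,\dots,i_r)\in\{1,\dots,k\}^r$, let $F_I$ be the set of policies in which $(c,i_c)$ is the first survivor of class $c$, for every $c$. This is a subcube whose free coordinates are the $(c,i)$ with $i>i_c$. On $F_I$, the optimal response $y(x)$ is the incidence vector $y^I$ of the first survivors. On the union of these subcubes, $\Phi(x)$ equals $f^Ty(x)$ plus a constant.

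*An affine value forces an affine response.* Fix an affine function $\ell$, and let $G$ be the set of points of $\bigcup_IF_I$ at which $\ell=\Phi$. Assume $G\ne\emptyset$, and choose an affine basis $x^0,\dots,x^p\in G$ of its affine hull. By Cramer's rule, each $x\in G$ satisfies

$$Dx=\sum_sD_sx^s,\qquad D=\sum_sD_s\ne0,$$

where $D$ and the $D_s$ are determinants of 0/1 matrices of order at most $n+1$. The integer vector $\zeta=Dy(x)-\sum_sD_sy(x^s)$ has entries of absolute value at most $(n+2)!<M$. Since $\ell$ is affine, $f^T\zeta=0$.

If $\zeta$ were nonzero, its nonzero entry multiplying the smallest power of $M$ would be divisible by $M$, which is impossible. So $\zeta=0$. Hence there is an affine map with $y(x)=Hx+\bar y$ for all $x\in G$.

*One piece covers little.* Let $\rho(I)$ be the rank of the columns of $H$ indexed by the free coordinates of $F_I$. Select $\rho(I)$ independent columns among them and fix the other free coordinates. At most one completion satisfies $Hx+\bar y=y^I$. This familiar argument (cf. Odlyzko 1988) gives

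$$|G\cap F_I|\le2^{-\rho(I)}|F_I|. \tag{4}$$

Let $\mathcal I_\rho$ consist of the tuples $I$ with $G\cap F_I\ne\emptyset$ and $\rho(I)=\rho$. If it is nonempty, let $i_c^*$ be the smallest $c$th entry among its tuples. For each $c$, the columns $(c,i)$ with $i>i_c^*$ are free for one of these tuples. Thus the columns $(c,i)$ with $i\ge i_c^*$ have rank at most $\rho+1$.

All policies in the subcubes indexed by $\mathcal I_\rho$ have $x_{c,i}=1$ for $i<i_c^*$. The vectors $y^I$ with $I\in\mathcal I_\rho$ therefore lie in an affine space of dimension at most $r(\rho+1)$. Their projections onto one class are unit vectors, and distinct unit vectors are affinely independent. So each entry of $I$ takes at most $r(\rho+1)+1$ values, and $|\mathcal I_\rho|\le(2r(\rho+1))^r$. With (4), we obtain

$$\sum_I\frac{|G\cap F_I|}{|F_I|}\le(2r)^r\sum_{\rho\ge0}\frac{(\rho+1)^r}{2^\rho}\le(2r)^r\,r!\sum_{\rho\ge0}\binom{\rho+r}{r}2^{-\rho}=(2r)^r\,r!\,2^{r+1}\le2(4r^2)^r .$$

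The pieces together must cover all $k^r$ subcubes, which proves the bound. □

### 3.2. Bounding the Optimal Value of One Instance

We next allow a relative error and require accuracy only for the optimal value. We also allow three further families from Fischetti et al. (2019, Theorems 5–7).

Take a feasible set $Y$ and disjoint pairs $(i,j)$ with $i\in Y$, $j\notin Y$, and $Q_j\le Q_i$. The *modified cut* adds $d_j(x_i-x_j)$ to the right-hand side of (2) for each pair. The *lifted cut* requires $d_j>d_i$ and adds $(d_j-d_i)(1-x_j)$ instead. A *dominance inequality* $x_j\le x_i$ is imposed when $i$ is no costlier to interdict, no heavier, and no less profitable than $j$.

A collection of cuts *certifies* a bound if every binary $x\in X$ satisfying all dominance inequalities is forced by the cuts to have $w$ at least that bound. No charge is made for solving this integer program.

**Theorem 4.** *Let $0<\varepsilon\le1/2$, let $b\ge1$ be an integer, and put*

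$$r=\lfloor\log(1/\varepsilon)\rfloor\ \text{ if }m=1,\qquad r=\lceil1/\varepsilon\rceil-1\ \text{ if }m\ge2.$$

*There is an instance with $m$ follower constraints, $n=r(b+1)$ items, and leader constraint $\sum_jx_j\le b$ on which certifying $(1-\varepsilon)z^*$ requires at least*

$$2^{-r}\binom{b+r-1}{r-1}$$

*conditional, modified, or lifted cuts in total. For fixed $\varepsilon$, this is $\Omega(n^{r-1})$.*

**Proof.** The items are $(c,i)$ for $c=1,\dots,r$ and $i=0,\dots,b$. Put $L=b+1$. A *transversal* is a set $\{(c,i_c):c=1,\dots,r\}$.

For $m=1$, give $(c,i)$ profit $2^{c-1}$ and weight $L(r2^{c-1}+1)+i$, and set $q_0=Lr2^r+b$. A feasible set with $\kappa$ items and profit $u$ satisfies $ru+\kappa\le r2^r$. Hence $u\le2^r-1$. Equality forces $\kappa\le r$, so the set must then be a transversal.

For $m=2$, put $\sigma_c=(r+1)^{c-1}$ and $\sigma=\sum_c\sigma_c$. Give $(c,i)$ profit $1$ and weights $L(\sigma+\sigma_c)+i$ and $\sigma-\sigma_c$. The capacities are $L(r+1)\sigma+b$ and $(r-1)\sigma$. If a feasible set has $\kappa$ items whose numbers $\sigma_c$ sum to $u$, then

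$$\kappa\sigma+u\le(r+1)\sigma,\qquad\kappa\sigma-u\le(r-1)\sigma .$$

Hence $\kappa\le r$. Equality forces $u=\sigma$, so the set is then a transversal by uniqueness of expansions in base $r+1$. For $m>2$, repeat a row.

In both constructions, a transversal is feasible exactly when $\sum_ci_c\le b$. The first survivors form such a transversal under every feasible policy. Thus $z^*=2^r-1$ or $z^*=r$, respectively, and $\varepsilon z^*<1$. Only transversals can be feasible with profit at least $(1-\varepsilon)z^*$.

For each nonnegative integer tuple $I$ with $\sum_ci_c=b$, let $x^I$ interdict exactly the items $(c,i)$ with $i<i_c$. There are $\binom{b+r-1}{r-1}$ such policies. No item dominates an item of another class, so these policies satisfy all dominance inequalities. Under $x^I$, the only feasible surviving transversal is $Y^I=\{(c,i_c):c=1,\dots,r\}$.

At each $x^I$, some cut must force $w\ge(1-\varepsilon)z^*$. If it is a conditional cut, the surviving part of its shortlist $T$ is $Y^I$. Then $i_c$ is the largest index of class $c$ in $T$, so this cut serves only one tuple.

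Now consider a modified or lifted cut generated by $Y$. Checking the four values of $(x_i,x_j)$ shows that a pair contributes at most $\max\{d_i(1-x_i),d_j(1-x_j)\}$, including the original term of $i$. The right-hand side is therefore at most the surviving profit of a feasible set $Y'$, obtained from $Y$ by swapping some of the pairs.

If the cut serves $I$, then $Y'\supseteq Y^I$. The set $Y^I$ exhausts the first capacity, and all weights in the first row are positive, so $Y'=Y^I$. Thus $|Y|=r$, and at most $2^r$ sets can be obtained by swaps. The cut serves at most $2^r$ tuples. □

## 4. Exact Families of Cuts

We now show that the exponent in Theorem 3 is attained by conditional cuts. Among survivors of equal weight, the follower takes those above a profit threshold. Choosing the thresholds independently costs a factor of up to $n$ per weight. However, an additive relation among weights allows an exchange of items, and optimality then ties their thresholds together. We show that only logarithmically many thresholds cost a factor of $n$.

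### 4.1. Locating the Thresholds

The first lemma describes both the position and the length of an interval with only linearly many choices. It is a one-dimensional form of the well-separated pair decomposition (Callahan and Kosaraju 1995), which we derive from the farthest-point ordering of Gonzalez (1985).

**Lemma 1.** *For any $k\ge1$ distinct reals, there are $k-1$ pairs $(c,h)$ with the following property. For any two of the reals $\beta<\alpha$, one of the pairs satisfies*

$$0<h<\alpha-\beta,\qquad|\alpha-c|\le8h,\qquad|\beta-c|\le8h. \tag{5}$$

**Proof.** Order the reals as $u_1,\dots,u_k$, always choosing next one that is farthest from those already chosen. Let $\rho_i$ be that distance, with $\rho_1=\infty$. The $\rho_i$ are nonincreasing. Use the pairs $(u_i,\rho_i/2)$ for $i\ge2$.

Put $g=\alpha-\beta$, and consider the initial segment of points with $\rho_i\ge g/3$. Every given real is at distance less than $g/3$ from this segment. The points of the segment nearest to $\alpha$ and $\beta$ are thus distinct and less than $5g/3$ apart. The pair of the later one has $g/6\le h<g$, and its center is within $4g/3\le8h$ of both $\alpha$ and $\beta$. □

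We state the next lemma in a setting that also covers Section 5. Each item has a *type* $t_j\in\mathbb Z^m$ and a real *value* $v_j$, and the values are distinct. A tolerance $\eta\ge0$ is given, with $\|t_j\|_\infty>\eta$ for all $j$. We use the following terms.

- A set of types is *independent* if the sums of any two different subsets are more than $\eta$ apart in the maximum norm.
- A pair $(Y,Z)$ of disjoint item sets is *sorted* if, within each type, all values in $Y$ exceed all values in $Z$.
- A type $t$ is *split* if it occurs in both $Y$ and $Z$. Its *boundary items* are its least valuable item in $Y$, of value $\alpha_t$, and its most valuable item in $Z$, of value $\beta_t$.
- An *exchange* removes some boundary items from $Y$ and adds some from $Z$, changing $t(Y)$ by at most $\eta$ in norm. Its *gain* is the increase in $v(Y)$.
- A *chart* assigns a center $c_t$ and a step $h_t>0$ to some of the types.

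**Lemma 2.** *For every integer $\delta\ge1$, there is a list of at most $n^\delta$ charts with the following property. Let $(Y,Z)$ be sorted, and suppose that every independent set of split types has at most $\delta$ members. Then some listed chart is defined on all split types and, writing $e_t$ for the distance from $c_t$ to $[\beta_t,\alpha_t]$, satisfies the following for every split type $t$.*

*(a) $h_t<\alpha_t-\beta_t$.*

*(b) If $e_t>16\delta h_t$, there is an exchange of gain at least $e_t/2$ in which every added item, of type $s$ say, has $|\beta_s-c_s|\le e_t$.*

**Proof.** Apply Lemma 1 to the values of each type. This gives at most $n-1$ pairs, each labeled by its type. Select at most $\delta$ pairs with distinct labels, which can be done in at most $n^\delta$ ways. Each selection defines one chart, as follows.

Let $B$ be the set of selected labels. A type $s\in B$ receives its selected pair $(c_s,h_s)$. A *representation* of a type $t\notin B$ consists of disjoint sets $P,R\subseteq B$ with

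$$\Big\|t+\sum_{s\in R}s-\sum_{s\in P}s\Big\|_\infty\le\eta .$$

Here $P\cup R\ne\emptyset$, because $\|t\|_\infty>\eta$. If $t$ has a representation, fix one that minimizes $\max_{s\in P\cup R}h_s$, and set

$$h_t=\max_{s\in P\cup R}h_s,\qquad c_t=\sum_{s\in P}c_s-\sum_{s\in R}c_s .$$

Given $(Y,Z)$, scan its split types by nondecreasing gap $\alpha_t-\beta_t$. Starting from $B=\emptyset$, add a type whenever $B$ stays independent. Then $|B|\le\delta$. For each $s\in B$, select a pair that satisfies (5) for $\beta_s<\alpha_s$. We claim that the resulting chart works.

For $t\in B$, (5) gives (a) and $e_t\le8h_t$, so (b) is vacuous.

If a split type $t$ was rejected, two different subsets of the current $B\cup\{t\}$ had sums within $\eta$. After their common elements are deleted, one of them contains $t$, because $B$ was independent. Thus $t$ has a representation by types whose gaps are at most $\alpha_t-\beta_t$. Their steps are smaller than their gaps, so the minimal choice of $h_t$ gives (a).

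For (b), let $(P,R)$ be the representation fixed by the chart. If $c_t>\alpha_t$, remove the boundary items in $Y$ of the types in $\{t\}\cup R$, and add the boundary items in $Z$ of the types in $P$. By (5), the gain is

$$\sum_{s\in P}\beta_s-\sum_{s\in R}\alpha_s-\alpha_t\ \ge\ c_t-8\delta h_t-\alpha_t\ \ge\ e_t/2 .$$

If $c_t<\beta_t$, remove those of $P$ and add those of $\{t\}\cup R$. The gain is at least $\beta_t-c_t-8\delta h_t\ge e_t/2$.

An added item of type $s\in B$ has $|\beta_s-c_s|\le8h_t\le e_t$. An item of type $t$ is added only in the second case, where $\beta_t-c_t=e_t$. □

### 4.2. Fixed Capacities

In the rest of this section, $\tau$ is the number of distinct columns of $Q$, and $\delta$ is the largest size of a feasible item set whose subsets all have different weight vectors. Let $W$ be the largest entry of $Q$. Counting subset weights, as in Eisenbrand and Shmonin (2006), gives

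$$2^\delta\le\prod_{i=1}^m(Q_{0i}+1)\qquad\text{and}\qquad2^\delta\le(\delta W+1)^m. \tag{6}$$

We break ties by the values $v_j=d_j+2^{-j}$, under which different item sets have different values. Let $Y(S)$ be the feasible subset of $S$ of largest value. Since profits are integer, $d(Y(S))=\Phi(S)$.

**Theorem 5.** *Every follower satisfying Assumption 1 has an exact family of at most $(32\delta+5)^\tau n^\delta$ shortlists.*

**Proof.** Use Lemma 2 with $t_j=Q_j$ and $\eta=0$. For any $S$, the pair $(Y(S),S\setminus Y(S))$ is sorted and has no exchange of positive gain. An independent set of split types has at most $\delta$ members, because $Y(S)$ contains an item of each. Hence some listed chart has $e_t\le16\delta h_t$ for every split type.

By (a), the interval $(\beta_t,\alpha_t]$ is longer than $h_t$. It therefore contains a threshold $\theta_t=c_t+ih_t$ with $i$ integer and $|i|\le16\delta+1$. For a type that is not split, take $\theta_t=-\infty$ if it occurs in $Y(S)$, and $\theta_t=+\infty$ otherwise. The shortlist $T=\{j:v_j\ge\theta_{t_j}\}$ satisfies $T\cap S=Y(S)$. It is determined by the chart and at most $32\delta+5$ choices per type. □

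### 4.3. Growing Capacities

The factor $(32\delta+5)^\tau$ is large when there are many distinct weights. In that range we use a result of Alon et al. (2021) on partial concept classes, and we include their argument.

A family $\mathcal P$ of pairs $(Y,Z)$ of disjoint subsets of $N$ *shatters* a set $U$ if, for each $U'\subseteq U$, some pair has $U'\subseteq Y$ and $U\setminus U'\subseteq Z$.

**Lemma 3** (Alon et al. 2021). *If $\mathcal P$ shatters no set of more than $\delta$ items, there is a family $\mathcal T$ of at most $(n+1)^{\delta\log(n+1)}$ sets such that every $(Y,Z)\in\mathcal P$ has $Y\subseteq T$ and $Z\cap T=\emptyset$ for some $T\in\mathcal T$.*

**Proof.** Let $s(\mathcal P)\le(n+1)^\delta$ be the number of shattered sets. For an item $j$, let $\mathcal P^+$ and $\mathcal P^-$ consist of the pairs with $j\in Y$ and $j\in Z$, respectively. Neither shatters a set containing $j$. If both shatter $U$, then $\mathcal P$ shatters both $U$ and $U\cup\{j\}$. Hence $s(\mathcal P^+)+s(\mathcal P^-)\le s(\mathcal P)$, and the same holds for any subfamily.

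For $E\subseteq N$, construct $T_E$ by scanning $j=1,\dots,n$ with a current family, initially $\mathcal P$. The default is to include $j$ exactly when the current family has $s(\mathcal P^+)\ge s(\mathcal P^-)$. If $j\notin E$, follow the default and keep the family. If $j\in E$, make the opposite decision and pass to the corresponding subfamily, whose count $s$ is at most half as large.

Given $(Y,Z)$, put $j$ into $E$ exactly when the default would exclude an item of $Y$ or include one of $Z$. The pair stays in the current family, so $s\ge1$ throughout. Thus $|E|\le\delta\log(n+1)$, and the sets $T_E$ with $E$ of at most this size form the required family. □

**Theorem 6.** *Every follower satisfying Assumption 1 has an exact family of at most $(n+1)^{\delta\log(n+1)}$ shortlists.*

**Proof.** Let $\mathcal P$ consist of the pairs $(Y(S),S\setminus Y(S))$, and suppose that it shatters $U$. Then $U$ is feasible. If $|U|>\delta$, two different subsets $U_1,U_2\subseteq U$ have equal weights, say with $v(U_1)<v(U_2)$. Choose $S\supseteq U$ with $Y(S)\cap U=U_1$. Replacing $U_1$ by $U_2$ improves $Y(S)$, a contradiction. Lemma 3 now applies. □

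**Corollary 1.** *For $m=1$, the worst-case number of pieces of $\Phi$ and the worst-case size of a smallest exact family are both*

*(i) $\Theta(n^{\lfloor\log(q_0+1)\rfloor})$ for fixed $q_0$;*

*(ii) superpolynomial in $n$ whenever $q_0\to\infty$ with $n$;*

*(iii) between $n^{(a-o(1))\log n}$ and $n^{O(\log^2n)}$ for $q_0=\lfloor n^a\rfloor$ with fixed $a>0$.*

**Proof.** The upper bounds follow from (6) and Theorems 5 and 6, since $\tau\le q_0$. For the lower bounds, apply Theorem 3 with $r=\lfloor\log(q_0+1)\rfloor$ in (i) and (iii), and with an arbitrarily large constant $r$ in (ii). □

## 5. Approximate Families of Cuts

In this section the data may be arbitrarily large. We fix $0<\varepsilon\le1/2$, and implicit constants may depend on $\varepsilon$ and $m$.

### 5.1. One Follower Constraint

We round profits as in Ibarra and Kim (1975) and use the rounded profits as types. Rounding produces about $1/\varepsilon^2$ possible sums, so the argument of Theorem 5 would give an exponent near $2\log(1/\varepsilon)$. To match Theorem 4, we use approximate relations among the types. Either these relations locate the thresholds, or one of them yields an exchange that frees enough capacity to tolerate imprecise thresholds.

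**Theorem 7.** *For $m=1$, every follower satisfying Assumption 1 has an $\varepsilon$-accurate family of $O(n^{\log(1/\varepsilon)+8})$ shortlists.*

**Proof.** Put $p=\lceil3/\varepsilon\rceil$ and $\delta=\lfloor\log(2p)\rfloor\le\log(1/\varepsilon)+3$. We construct a random shortlist whose distribution does not depend on $S$, and we bound the probability that it serves a given $S\ne\emptyset$. To *guess* a quantity means to draw it uniformly from a candidate list that depends only on the instance and the earlier guesses.

*Step 1: Rounding.* Let $Y^*$ be optimal for $S$. Guess the power of two $V$ with $V\le\Phi(S)<2V$. There are $O(n\log n)$ candidates, because $d_j\le\Phi(S)\le nd_j$ for some $j$. Call $j$ *small* if $d_j\le V/p$, and *large* if $V/p<d_j<2V$. This partitions $Y^*$ into $Y^*_{\rm s}$ and $Y^*_{\rm l}$.

Order the small items by nonincreasing $d_j/q_j$. Guess the longest prefix $T_0$ with $q(T_0\cap S)\le q(Y^*_{\rm s})$, among at most $n+1$ candidates. The greedy prefix loses at most the profit of one item, so

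$$d(T_0\cap S)\ge d(Y^*_{\rm s})-V/p. \tag{7}$$

Give each large item the type $t_j=\lfloor p^2d_j/V\rfloor\in[p,2p^2)$ and the value $v_j=-q_j-j/(n+1)^2$, and put $\eta=p-1$. Let $Y$ consist of the most valuable survivors of each type, as many as $Y^*$ has of that type. Let $Z$ contain the other large survivors. Then $(Y,Z)$ is sorted, $q(Y)\le q(Y^*_{\rm l})$, and $t(Y)=t(Y^*_{\rm l})<2p^2$.

It suffices to find a set $T_1$ of large items with

$$t(T_1\cap S)\ge t(Y)-p,\qquad v(T_1\cap S)\ge v(Y). \tag{8}$$

Indeed, the weights are integer and the perturbations sum to less than one, so (8) gives $q(T_1\cap S)\le q(Y)$. Hence $(T_0\cup T_1)\cap S$ is feasible. Each large item satisfies $(1-1/p)d_j\le Vt_j/p^2\le d_j$, so

$$d(T_1\cap S)\ge(1-1/p)\,d(Y^*_{\rm l})-V/p .$$

Together with (7), the total profit is at least $(1-3/p)\Phi(S)\ge(1-\varepsilon)\Phi(S)$.

*Step 2: One exchange.* The subset sums of an independent set of split types lie in $[0,2p^2)$ and are at least $p$ apart. Such a set has at most $\delta$ members. Guess the chart given by Lemma 2.

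If every split type has $e_t\le16\delta h_t$, put $\gamma=0$ and $Y'=Y$. Otherwise, let $\gamma$ be the largest $e_t$ among the split types that violate this inequality, and obtain $Y'$ by the corresponding exchange of Lemma 2(b). In both cases,

$$v(Y')\ge v(Y)+\gamma/2,\qquad|t(Y')-t(Y)|<p,\qquad e_t\le\max\{16\delta h_t,\gamma\}\ \text{ for all split }t. \tag{9}$$

All types are at least $p$, so $Y$ and $Y'$ have at most $2p$ items each. The number $\gamma$ is zero or equals $|v_j-c_{t_j}|$ for some item $j$. Guess it among at most $n+1$ candidates, and put $\omega=\gamma/(4p)$.

*Step 3: Thresholds.* We choose thresholds such that

$$v_j\ge\theta_{t_j}\ \text{ for }j\in Y',\qquad v_j<\theta_{t_j}+\omega\ \text{ for }j\in Z. \tag{10}$$

There are three cases.

- If $t$ is not split, take $\theta_t=-\infty$ when it occurs in $Y$, and $\theta_t=+\infty$ otherwise.
- If $t$ is split and the exchange added no item of type $t$, any threshold in $(\beta_t-\omega,\alpha_t]$ works. This interval is longer than $h_t+\omega$. By (9), it contains a point $c_t+i(h_t+\omega)$ with $i$ integer and $|i|\le16\delta+4p+1$.
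- If the exchange added an item of type $t$, then $\omega>0$, and any threshold in $(\beta_t-\omega,\beta_t]$ works. Lemma 2(b) gives $|\beta_t-c_t|\le4p\omega$. The interval thus contains a point $c_t+i\omega$ with $i$ integer and $|i|\le4p$.

There are fewer than $2p^2$ types, so we can guess all thresholds among $O(1)$ candidates.

*Step 4: Sampling.* Call a large item *high* if $v_j\ge\theta_{t_j}+\omega$. The *window* of type $t$ consists of its items with $\theta_t\le v_j<\theta_t+\omega$. By (10), every item of $Y'$ is high or in a window, and every high survivor belongs to $Y$.

Put each high item into $T_1$ independently with probability $1/2$. With probability at least $2^{-2p}$, the selected high survivors are exactly the high items of $Y'$.

Suppose that a window has $u\ge1$ survivors, of which $k\le2p$ belong to $Y'$. Guess the power of two $\lambda$ with $1/(4u)<\lambda\le1/(2u)$, among $O(\log n)$ candidates. Put each item of the window into $T_1$ independently with probability $\lambda$. The probability of selecting exactly $k$ survivors is

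$$\binom uk\lambda^k(1-\lambda)^{u-k}\ge\tfrac12(8p)^{-2p}.$$

For a window without survivors, any guess works. No other item enters $T_1$.

If all these events occur, $T_1\cap S$ differs from $Y'$ only by replacements within windows. It has the same type sum as $Y'$, and its value is at least $v(Y')-2p\omega=v(Y')-\gamma/2$. By (9), condition (8) holds.

*Step 5: Counting.* All guesses and sampling events succeed with probability at least

$$\pi=\Omega\big(n^{-\delta-3}(\log n)^{-2p^2-1}\big),$$

uniformly in $S$. Draw $\lceil n/\pi\rceil$ shortlists independently. The probability that some $S$ is served by none of them is at most $2^ne^{-n}<1$. Hence an $\varepsilon$-accurate family of size $\lceil n/\pi\rceil=O(n^{\delta+5})$ exists. □

By Theorems 1, 4, and 7, the optimal exponent for one constraint lies between $\log(1/\varepsilon)-2$ and $\log(1/\varepsilon)+8$.

### 5.2. Several Follower Constraints

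For $m\ge2$, Theorem 4 gives an exponent of at least $1/\varepsilon-2$. The enumeration scheme of Frieze and Clarke (1984), written in terms of shortlists, attains this order.

**Theorem 8.** *For fixed $m$, every follower satisfying Assumption 1 has an $\varepsilon$-accurate family of $O(n^{m/\varepsilon+m+1})$ shortlists.*

**Proof.** Put $k=\lfloor m/\varepsilon\rfloor+1$. Since $m/k<\varepsilon$, it suffices to obtain error $m/k$ after a sufficiently small perturbation of the profits. Any $m+1$ columns of $Q$ are linearly dependent. A generic perturbation therefore makes the profits distinct and ensures that no $\lambda\in\mathbb R^m$ has $d_j=\lambda^TQ_j$ for more than $m$ items.

Use all sets of at most $k$ items, together with the sets

$$T=G\cup\{j:\ \lambda^TQ_j<d_j<\min_{i\in G}d_i\},\qquad|G|=k,\quad\lambda\in\mathbb R^m .$$

An arrangement of $n$ hyperplanes in $\mathbb R^m$ has $O(n^m)$ faces, so there are $O(n^{k+m})$ shortlists.

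An optimal response to $S$ with at most $k$ items is itself a shortlist. Otherwise, let $G$ consist of its $k$ most profitable items. Solve the linear relaxation with capacity $Q_0-Q(G)$ over the survivors that are less profitable than every item of $G$. Let $\lambda$ be optimal dual multipliers of the capacity constraints.

By complementary slackness, an optimal solution has $y_j=1$ when $d_j>\lambda^TQ_j$ and $y_j=0$ when $d_j<\lambda^TQ_j$. Thus $T\cap S$ is feasible and loses at most $m$ items, each of profit at most $\Phi(S)/k$. □

## 6. Conclusions

Restricting interdiction cuts to regions, as suggested by the heuristic of Fischetti et al. (2019), shortens the description of a knapsack follower considerably. For a fixed capacity, the exponent falls from $q_0$ to $\lfloor\log(q_0+1)\rfloor$, and no description by affine pieces has a smaller worst-case exponent. For a fixed relative error, the number of cuts falls from exponential to $n^{\log(1/\varepsilon)\pm O(1)}$. This logarithmic dependence on $1/\varepsilon$ is lost as soon as the follower has two constraints.

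Our upper bounds are existence results with large constants. We make no claim about the time needed to solve the resulting models or the strength of their linear relaxations, and practical separation of conditional cuts remains to be studied. For polynomially bounded capacities, we leave open whether the upper bound $n^{O(\log^2n)}$ can be reduced to $n^{O(\log n)}$.

## References

Alon N, Hanneke S, Holzman R, Moran S (2021) A theory of PAC learnability of partial concept classes. *Proc. 62nd IEEE Sympos. Foundations Comput. Sci.* arXiv:2107.08444.

Bertsimas DJ, Jaillet P, Odoni AR (1990) A priori optimization. *Oper. Res.* 38(6):1019–1033.

Böckenhauer HJ, Komm D, Královič R, Rossmanith P (2014) The online knapsack problem: Advice and randomization. *Theoret. Comput. Sci.* 527:61–72.

Brotcorne L, Hanafi S, Mansi R (2013) One-level reformulation of the bilevel knapsack problem using dynamic programming. *Discrete Optim.* 10(1):1–10.

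Callahan PB, Kosaraju SR (1995) A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM* 42(1):67–90.

Caprara A, Carvalho M, Lodi A, Woeginger GJ (2014) A study on the computational complexity of the bilevel knapsack problem. *SIAM J. Optim.* 24(2):823–838.

Caprara A, Carvalho M, Lodi A, Woeginger GJ (2016) Bilevel knapsack with interdiction constraints. *INFORMS J. Comput.* 28(2):319–333.

Chen L, Wu X, Zhang G (2022) Approximation algorithms for interdiction problem with packing constraints. arXiv:2204.11106.

Della Croce F, Scatamacchia R (2020) An exact approach for the bilevel knapsack problem with interdiction constraints and extensions. *Math. Programming* 183:249–281.

DeNegre S (2011) Interdiction and discrete bilevel linear programming. PhD thesis, Lehigh University.

Eisenbrand F, Shmonin G (2006) Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34(5):564–568.

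Fischetti M, Ljubić I, Monaci M, Sinnl M (2019) Interdiction games and monotonicity, with application to knapsack problems. *INFORMS J. Comput.* 31(2):390–410.

Frieze AM, Clarke MRB (1984) Approximation algorithms for the m-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *Eur. J. Oper. Res.* 15(1):100–109.

Gonzalez TF (1985) Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38:293–306.

Ibarra OH, Kim CE (1975) Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22(4):463–468.

Jin C (2023) Solving knapsack with small items via L0-proximity. arXiv:2307.09454.

Lozano L, Smith JC (2017) A value-function-based exact approach for the bilevel mixed-integer programming problem. *Oper. Res.* 65(3):768–786.

Odlyzko AM (1988) On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47(1):124–133.

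Weninger N (2026) A simple (2+ε)-approximation for knapsack interdiction. arXiv:2604.21877.

Weninger N, Fukasawa R (2025) A fast combinatorial algorithm for the bilevel knapsack problem with interdiction constraints. *Math. Programming* 210:847–879.
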